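# Resolution Limit of Time-Bridge Estimators for Lagged Wiener Log-Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saichev and Sornette showed that the occurrence times of the bridge high and low reduce the variance of an integrated variance estimator by about five percent. We determine what these times are worth when several assets are recorded. The log-prices are Wiener processes with constant drifts, volatilities and nondegenerate correlations. They are monitored continuously without noise, and lag one another by unknown amounts of at most half a time-step. For each asset and each of $n$ time-steps of a fixed period, one stores the return, the bridge high and low, and their occurrence times.

For two assets with correlation $\rho\ne0$, we prove that the minimax rate for the lag is exactly $n^{-\pi/\arccos|\rho|}$. This is also the sharp threshold for the sampling step at which the variance of a portfolio of both assets can be recovered, uniformly in the lag. The exponent exceeds 2 and is unbounded as $|\rho|\to1$. It is known to be $3/2$ for equally spaced prices, and we show that it is at most 2 if the occurrence times are erased. With more assets, $|\rho|$ is replaced by the weakest absolute correlation along the best chain joining the two.

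## 1 Introduction

Highs and lows are an inexpensive source of information on the variance of a log-price. Their use goes back to Parkinson (1980) and Garman and Klass (1980), and has been refined by Meilijson (2011) and Bollerslev et al. (2024), among others. Saichev et al. (2009) replaced the extremes of the log-price by those of its bridge. Saichev and Sornette (2011) recommended that vendors store the bridge extremes, and brought in the times at which they occur. With the later of the two times, the variance of their best canonical estimator at zero drift falls from 0.1794 to 0.1710.

Our aim is to find how far the benefit of occurrence times can be pushed. We leave the single-asset constants as they are and turn to portfolios. At short horizons, the variance of a portfolio depends on the lags between its assets, which is one source of the effect observed by Epps (1979). For this problem the occurrence times change the rate of convergence, by an arbitrarily large power of the number $n$ of time-steps.

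Consider two noiseless Wiener log-prices on $(0,T)$, with correlation $0<|\rho|<1$ and a lag of at most half a time-step. We construct an estimator of the lag whose error is of order

$$T\,n^{-\pi/\arccos|\rho|}.$$

We prove that no function of the returns, bridge extremes and occurrence times has a smaller order of worst-case error. Without the occurrence times, no estimator attains $Tn^{-2-\varepsilon}$ for any $\varepsilon>0$. We also find the exact rate for any fixed number of assets.

The lag model is that of Hoffmann et al. (2013), whose estimator nearly attains the rate $n^{-1}$. Koike (2017) showed that the optimal rate for small lags from equally spaced prices is $n^{-3/2}$. Rogers and Zhou (2008) used the highs and lows of two assets to estimate their correlation. Weiss et al. (2024) used the position of the maximum of a discrete white signal to estimate a delay, with the second signal fully observed.

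Our estimator exploits a pole in the distribution of the difference between two occurrence times. That poles give fast rates is classical (Ibragimov and Has'minskii (1981), Chapter VI). The closest work is that of Shiotani et al. (2026). They assume a pole in the cross-correlation of two point processes, and locate it at the minimax rate up to an arbitrarily small loss in the exponent. Here the pole is derived from the price model, and there is no loss. Our lower bound also has to cover all the stored prices and times jointly.

Section 2 defines the model and the records. Section 3 constructs the lag estimators, and Section 4 proves the lower bounds. Section 5 applies both to the variance of a portfolio, and Section 6 concludes. Appendix A collects estimates for the Wiener process in a quadrant. Appendix B treats the difference of two occurrence times, and Appendix C the displacement of the ends of the time-steps.

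## 2 Portfolio variance and time-bridge records

### 2.1 Definitions and basic properties

We fix $T>0$ and a number $d\ge2$ of assets. The time-steps are $\mathbb S_i=((i-1)\Delta,i\Delta]$, $i=1,\dots,n$, with $\Delta=T/n$.

**Assumption 1.** The log-prices are

$$X_j(t)=\mu_jt+\sigma_j\,[B_j(t-\vartheta_j)-B_j(-\vartheta_j)],\qquad |\vartheta_j|\le\Delta/4,\qquad j=1,\dots,d. \tag{1}$$

Here $B$ is a two-sided Wiener process whose covariance per unit time is a positive definite correlation matrix $\Sigma=(\rho_{jl})$. The parameters $\mu_j$, $\sigma_j>0$ and $\Sigma$ do not depend on $n$.

The lag of interest is $\lambda=\vartheta_2-\vartheta_1$.

**Definition 1.** Let $R_{ij}$ be the increment of $X_j$ over $\mathbb S_i$. The bridge of asset $j$ in $\mathbb S_i$ is

$$X_j(t)-X_j((i-1)\Delta)-\frac{t-(i-1)\Delta}{\Delta}R_{ij}.$$

Let $H_{ij},L_{ij}$ be its high and low, and $t^{\rm high}_{ij},t^{\rm low}_{ij}$ their almost surely unique occurrence times. The *time-bridge record* consists of these five numbers for all $i,j$. The *untimed record* consists of $R_{ij},H_{ij},L_{ij}$ only.

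Each asset is thus recorded without reference to the others.

**Definition 2.** For $d=2$, $\rho=\rho_{12}$ and $X=w_1X_1+w_2X_2$, the *integrated variance of the portfolio at step $h$* is

$$D_h:=\frac Th\operatorname{Var}[X(t+h)-X(t)]=T\Big[w_1^2\sigma_1^2+w_2^2\sigma_2^2+2w_1w_2\rho\sigma_1\sigma_2\Big(1-\frac{|\lambda|}h\Big)^+\Big]. \tag{2}$$

The last factor in (2) is the relative overlap of two intervals of length $h$ shifted by $\lambda$.

**Remark 1.** The portfolio returns at step $h$ are Gaussian with variance $O(h)$, and each is correlated with at most four others. Their realized variance therefore differs from $D_h$ by $O(\sqrt h)$ in root mean square. Estimating $D_h$ for $h\ll\Delta$ amounts to recovering a high-frequency realized variance from a low-frequency record.

We write $U_n=O_P(a_n)$ if

$$\lim_{M\to\infty}\limsup_{n\to\infty}\,\sup_\vartheta\Pr\{|U_n|>Ma_n\}=0,$$

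where the supremum runs over the lags allowed in (1). The total variation distance is $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Positive constants $c,C$ may change from line to line and depend on $\Sigma$, but not on $n$ or the lags. By scaling, the proofs in Sections 3 and 4 take $\Delta=1$, $\mu_j=0$ and $\sigma_j=1$.

### 2.2 Correlation angles and the resolution scale

**Definition 3.** The angle between assets $j$ and $l$ is $\alpha_{jl}=\arccos|\rho_{jl}|$. The *chain angle* between assets 1 and 2 is

$$\alpha_*=\min_{1=j_0,\,j_1,\dots,\,j_m=2}\ \max_{1\le s\le m}\alpha_{j_{s-1}j_s}.$$

For $0<\alpha<\pi/2$ and $\alpha_*<\pi/2$, we put

$$\beta(\alpha)=\frac{\alpha}{\pi-\alpha}\in(0,1),\qquad h_n^*=\Delta\,n^{-1/\beta(\alpha_*)}=T\,n^{-\pi/\alpha_*}. \tag{3}$$

The chain angle is the largest angle on the path from 1 to 2 in a minimal spanning tree. Mantegna (1999) used this kind of distance to classify stocks.

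**Remark 2.** If $\alpha_*=\pi/2$, assets 1 and 2 belong to two independent groups. Delaying one group does not change the law of the prices, so $\lambda$ is not identifiable.

**Example 1.** For two assets, $\alpha_*=\arccos|\rho|$, and the exponent in (3) takes the following values.

| Absolute correlation | 0.2 | 0.5 | $1/\sqrt2$ | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\pi/\alpha_*$ | 2.29 | 3 | 4 | 6.97 | 22.2 |

## 3 Time-bridge lag estimators

### 3.1 Coincidences of occurrence times

Consider assets 1 and 2, with $\rho=\rho_{12}\ne0$ and $\beta=\beta(\alpha_{12})$.

**Theorem 3.1.** *Let Assumption 1 hold with $\Delta=1$. Let $t_1,t_2$ be the occurrence times of the two bridge highs in $\mathbb S_1$, and let $N_\kappa$ be the event that both lie in $[\kappa,1-\kappa]$. There are $c,C,\varepsilon_0>0$, depending only on $\rho$, such that for $0<\varepsilon\le\varepsilon_0$,*

$$\Pr\{|t_2-t_1-\lambda|\le\varepsilon,\ N_{1/7}\}\ge c\,\varepsilon^\beta\qquad\text{if }\rho>0, \tag{4}$$

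*and, for either sign of $\rho$,*

$$\Pr\{|t_2-t_1-\lambda-v|\le\varepsilon,\ N_{1/9}\}\le C\varepsilon|v|^{\beta-1}\qquad\text{if }|v|\ge5\varepsilon. \tag{5}$$

The proof is in Appendix B. Changing the sign of $B_2$ gives the same statements for the high of asset 1 and the low of asset 2, with (4) valid for $\rho<0$.

**Remark 3.** The exponent has a geometric origin. Let $\rho>0$. If both coordinates of a planar path peak in a given interval of length $\varepsilon$, the path stays in a quadrant before and after that interval. In decorrelated coordinates, the quadrant is a wedge of angle $\pi-\alpha_{12}$. By the wedge exponent of Spitzer (1958), each side costs $\varepsilon^{(1+\beta)/2}$, and there are $1/\varepsilon$ intervals. The same count underlies the theory of Brownian cone points (Evans (1985)).

### 3.2 Shortest-interval estimator

**Definition 4.** For odd $i$, put

$$Z_i=t^{\rm high}_{i2}-t^{\rm high}_{i1}\quad(i\equiv1\bmod4),\qquad Z_i=t^{\rm low}_{i2}-t^{\rm high}_{i1}\quad(i\equiv3\bmod4).$$

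Retain $Z_i$ if both of its times are at least $\Delta/8$ away from the ends of $\mathbb S_i$. The estimator $\hat\lambda_k$ is the midpoint of the shortest closed interval containing $k$ retained values. Ties go to the leftmost interval, and $\hat\lambda_k=0$ if fewer than $k$ values are retained.

This is the mode estimator of Venter (1967), applied to the $Z_i$. The alternation of highs and lows makes the sign of $\rho$ irrelevant.

**Theorem 3.2.** *Under Assumption 1, let $\rho\ne0$. Let $k=k_n>1/(1-\beta)$ be integers with $k_n/n\to0$, and put $\eta_n=\Delta(k_n/n)^{1/\beta}$. Then*

$$\hat\lambda_k-\lambda=O_P(\eta_n),$$

*even if every occurrence time is stored with an arbitrary error of at most $\eta_n$. For fixed $k$, the error is $O_P(Tn^{-\pi/\arccos|\rho|})$.*

***Proof.*** Different odd time-steps use disjoint increments of $B$, so their true occurrence times are independent. Put $\varepsilon=K\eta_n$ with $K\ge2$. Then $n\varepsilon^\beta=K^\beta k$, and each stored $Z_i$ is within $\varepsilon$ of its true value. For large $n$, true times with margin $1/7$ are retained, and retained times have true margin at least $1/9$.

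Count the time-steps with margin $1/7$ whose true $Z_i$ is within $\varepsilon$ of $\lambda$. By (4), this count dominates a binomial variable with mean at least $cK^\beta k$. By Chebyshev's inequality, it is at least $k$ outside an event of probability $CK^{-\beta}$. The shortest interval then has half-length at most $2\varepsilon$.

Let $m$ be the integer nearest to $(\hat\lambda_k-\lambda)/\varepsilon$. It follows that $k$ time-steps have margin $1/9$ and a true $Z_i$ within $4\varepsilon$ of $\lambda+m\varepsilon$. For a given $m$ with $|m|\ge20$, inequality (5) bounds the probability of this by

$$\binom nk\big(C\varepsilon^\beta|m|^{\beta-1}\big)^k\le\big(eCK^\beta|m|^{\beta-1}\big)^k.$$

Let $k_0$ be the least integer above $1/(1-\beta)$. If $M$ is large in terms of $K$, the last base is below 1 for $|m|\ge M$. Hence

$$\Pr\{|\hat\lambda_k-\lambda|>(M+1)\varepsilon\}\le CK^{-\beta}+\sum_{|m|\ge M}\big(eCK^\beta|m|^{\beta-1}\big)^{k_0}.$$

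The series converges because $k_0(1-\beta)>1$. Choose first $K$ and then $M$ large. ∎

**Remark 4.** For $|\rho|>1/2$ one may take $k=2$, so that the estimator is the average of the two closest retained differences.

**Remark 5.** The occurrence times of a bridge do not depend on the drift or the volatility in its time-step. Theorem 3.2 therefore remains true if $\mu_j$ and $\sigma_j>0$ change from one time-step to the next, even randomly. This covers the piecewise constant coefficients of Saichev and Sornette (2011).

**Example 2.** By Theorem 3.2, a clock with resolution $\eta$ is fully exploited once $n$ is of order $(\Delta/\eta)^\beta$. For a session of 6.5 hours, a millisecond clock and $\rho=0.9$, this factor is about 17. The rate $n^{-3/2}$ of equally spaced prices corresponds to $(\Delta/\eta)^2\approx5\cdot10^{14}$. Both figures ignore multiplicative constants.

### 3.3 More than two assets

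**Theorem 3.3.** *Under Assumption 1, let $\alpha_*<\pi/2$. There is an estimator $\hat\lambda$, based on the time-bridge record and requiring no knowledge of the parameters, such that $\hat\lambda-\lambda=O_P(h_n^*)$.*

***Proof.*** Suppose first that a chain attaining $\alpha_*$ and an integer $k>1/(1-\beta(\alpha_*))$ are given. Apply Theorem 3.2 to each link and add the estimates. Every link has angle at most $\alpha_*$, so the total error is $O_P(h_n^*)$.

To select the chain and $k$ from the data, use the sums

$$\hat c_{jl}=\frac1T\sum_{|i-i'|\le1}R_{ij}R_{i'l}, \tag{6}$$

in the manner of Scholes and Williams (1977). In the original units, $\hat c_{jl}$ has mean $\rho_{jl}\sigma_j\sigma_l+O(1/n)$ and variance $O(1/n)$, uniformly in the lags. All angles are therefore estimated consistently.

Take a chain without repetitions that is optimal for the estimated angles. Take $k=\lfloor1/(1-\hat\beta)\rfloor+2$, where $\hat\beta$ is the resulting estimate of $\beta(\alpha_*)$. With probability tending to 1 uniformly, the chain is truly optimal and $k$ lies in a fixed finite set of admissible values. The first paragraph applies to each of these finitely many choices. ∎

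**Example 3.** Let $\rho_{12}=0$ and $\rho_{13}=\rho_{23}=1/2$. The complete paths of assets 1 and 2 say nothing about their lag. The time-bridge records of all three assets determine it to order $n^{-3}$.

## 4 Lower bounds

Fix a nonempty proper subset $G$ of the assets and $0<\delta\le1/4$. Let $\mathcal P_\delta$ be the law of the time-bridge record when $\vartheta_j=\delta\Delta$ for $j\in G$ and $\vartheta_j=0$ otherwise. Let $\mathcal P_0$ be its law without lags. Let $\Theta$ be the map that adds $\delta\Delta$ to every occurrence time of the assets in $G$ and changes nothing else. We compare $\mathcal P_\delta$ with $\mathcal P_0$ through the image law $\Theta\mathcal P_0$.

### 4.1 Moving the ends of the time-steps

Besides delaying the occurrence times, a lag changes the pieces of $B$ from which the bridges are built. This second effect is small.

**Theorem 4.1.** *Under Assumption 1, for every $\gamma\in(0,1)$,*

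$$\|\mathcal P_\delta-\Theta\mathcal P_0\|\le C_\gamma\,n\,\delta^\gamma. \tag{7}$$

The proof is in Appendix C.

### 4.2 Moving the occurrence times

**Theorem 4.2.** *Under Assumption 1, let $0<\alpha<\pi/2$, and suppose that $\alpha_{jl}\ge\alpha$ for all $j\in G$, $l\notin G$. Then, with $\beta=\beta(\alpha)$,*

$$\|\Theta\mathcal P_0-\mathcal P_0\|\le C_\alpha\,n\,\delta^{\beta}. \tag{8}$$

The proof does not use the joint density of the extremes and their times. We obtain both laws from a slightly longer bridge, by shortening the gaps between its extremes in two different ways.

***Proof.*** Without lags, the time-steps are independent, and the returns are independent of the bridges. Let $Q$ be the law of the $2d$ extremes and their times for one $d$-dimensional bridge of duration 1. It suffices to prove $\|\Theta Q-Q\|\le C\delta^\beta$ for small $\delta$.

*Step 1: patterns.* Let $Y$ be a bridge with covariance matrix $\Sigma$ on $[0,\ell]$, where $\ell=1+2d\delta\le2$. Divide time into cells $[s\delta,(s+1)\delta]$, $s=0,1,\dots$. The *pattern* of $Y$ lists the cell in which each of its $2d$ extremes occurs.

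Suppose that no cell contains extremes of both groups, $G$ and its complement. The occupied cells then form maximal runs belonging to one group. Call the convex hull of such a run a *block*. There are $m\le2d$ blocks. They leave gaps of lengths $g_0,\dots,g_m$, the first starting at 0 and the last ending at $\ell$. The pattern is *good* if no cell is shared by the groups and all $g_i\ge4d\delta$.

Put $\chi_i=1$ if block $i$ belongs to $G$ and $\chi_i=0$ otherwise, with $\chi_0=\chi_{m+1}=0$. Define

$$e_i=\delta\ \ (i<m),\qquad e_m=(2d-m)\delta,\qquad e_i'=e_i+\delta(\chi_i-\chi_{i+1}).$$

Both sequences consist of nonnegative multiples of $\delta$ and add up to $2d\delta$.

For a good pattern, shorten gap $i$ by $e_i$ and move the blocks rigidly. This gives a pattern on $[0,1]$. Let $\Phi(Y)$ be the list of the extreme values with their moved times. Define $\Phi'(Y)$ in the same way from the $e_i'$. Block $i$ ends up later by $\delta\chi_i$ under the second operation, so

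$$\Phi'=\Theta\circ\Phi. \tag{9}$$

Each operation is injective on good patterns, because it preserves the order and contents of the blocks, and these determine $e_i$ and $e_i'$.

*Step 2: comparison of densities.* Fix a good pattern, and let $y$ denote the paths of $Y$ on its blocks. For each coordinate, take the maximum of $y$ on the cell assigned to its high and the minimum on the cell assigned to its low. These numbers define a box $\Pi(y)\subset\mathbb R^d$. Up to a null set, the pattern occurs if and only if the whole path stays in $\Pi(y)$.

As reference measure for $y$, take Lebesgue measure for the starting point of each block and Wiener measure for the increments inside it. By the Markov property, the law of $y$ restricted to the pattern has density

$$\frac{\mathbf 1\{y\subset\Pi(y)\}}{\varphi_\ell(0)}\prod_{i=0}^m\varphi_{g_i}(b_i-a_i)\,q_{g_i}(a_i,b_i;\Pi(y)). \tag{10}$$

Here $a_i,b_i$ are the values at the ends of gap $i$, with $a_0=b_m=0$, and $\varphi_g$ is the $\mathcal N(0,g\Sigma)$ density. The factor $q_g(a,b;\Pi)$ is the probability that a bridge of duration $g$ from $a$ to $b$ stays in $\Pi$. For a bridge of duration 1 and the shortened pattern, (10) holds with the same reference measure, with 1 in place of $\ell$ and $g_i-e_i$ in place of $g_i$.

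The factor $q_g$ is nonincreasing in $g$. Indeed, after rescaling time, the bridge is $a+s(b-a)+\sqrt g\,Y^0(s)$, where $Y^0$ is a bridge of duration 1. If it lies in the convex set $\Pi$, then so does its chord, and hence so does the same expression with any smaller $g$.

For $0\le e\le g/2$, we also have

$$\varphi_{g-e}(z)\ge\varphi_g(z)\exp(-e\,z^{\top}\Sigma^{-1}z/g^2),\qquad \varphi_\ell(0)/\varphi_1(0)=\ell^{-d/2}.$$

Thus the density for either shortened pattern is at least (10) multiplied by

$$\psi=\ell^{-d/2}\exp\Big(-C\delta\sum_{i=0}^m\frac{|b_i-a_i|^2}{g_i^2}\Big).$$

Put $\psi=0$ if the pattern is not good, and let $\nu(A)=\mathrm E[\psi;\ \Phi(Y)\in A]$. Summing over good patterns, and using injectivity and (9), we obtain $\nu\le Q$ and $\Theta\nu\le Q$. The measure $\Theta\nu$ therefore lies below both $\Theta Q$ and $Q$, which gives

$$\|\Theta Q-Q\|\le1-\mathrm E[\psi]\le C\delta+\Pr\{\text{not good}\}+C\delta\,\mathrm E\Big[\sum_i\frac{|b_i-a_i|^2}{g_i^2};\ \text{good}\Big]. \tag{11}$$

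*Step 3: short gaps.* Call an interval *critical* if it contains occurrence times of both groups, or an occurrence time and an end of $[0,\ell]$. Let $\omega(I)=\sup_{s,t\in I}|Y(t)-Y(s)|$. Let $\mathcal I_r$ be the family of intervals $[sr,(s+4)r]\cap[0,\ell]$, $s=0,\dots,\lfloor\ell/r\rfloor$. Lemma A.4 states that

$$\Psi(r):=\sum_{I\in\mathcal I_r}\mathrm E\Big[1+\frac{\omega(I)^2}r;\ I\text{ critical}\Big]\le Cr^\beta,\qquad 0<r\le2. \tag{12}$$

Every subinterval of $[0,\ell]$ of length at most $3r$ lies in a member of $\mathcal I_r$. A pattern that is not good produces a critical interval of length at most $(4d+2)\delta$. Hence $\Pr\{\text{not good}\}\le\Psi(4d\delta)\le C\delta^\beta$.

In a good pattern, each gap satisfies $r\le g_i<2r$ for some $r=2^s\cdot4d\delta$, $s\ge0$. Together with the adjacent occupied cells, it lies in a critical $I\in\mathcal I_r$, and $|b_i-a_i|^2/g_i^2\le\omega(I)^2/r^2$. The expectation in (11) is thus at most

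$$(2d+1)\sum_r\frac{\Psi(r)}r\le C\delta^{\beta-1},$$

because $\beta<1$. The right side of (11) is therefore at most $C\delta^\beta$. ∎

### 4.3 Lower bound for arbitrary estimators

**Theorem 4.3.** *Under Assumption 1, let $\alpha_*<\pi/2$. The following bounds hold even if all $\mu_j$, $\sigma_j$ and $\Sigma$ are known.*

*(a) There is $c>0$ such that, for every $n$ and every estimator $\tilde\lambda$ based on the time-bridge record,*

$$\sup_\vartheta\Pr\{|\tilde\lambda-\lambda|\ge c\,h_n^*\}\ge\tfrac14.$$

*(b) For every $\varepsilon>0$ and every sequence of estimators $\tilde\lambda$ based on the untimed record,*

$$\liminf_{n\to\infty}\,\sup_\vartheta\Pr\{|\tilde\lambda-\lambda|\ge Tn^{-2-\varepsilon}\}\ge\tfrac12.$$

***Proof.*** Let $G$ consist of asset 2 and all assets joined to it by a chain whose angles are all strictly below $\alpha_*$. Then $1\notin G$, and $\alpha_{jl}\ge\alpha_*$ for $j\in G$, $l\notin G$.

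The lag is 0 under $\mathcal P_0$ and $\delta\Delta$ under $\mathcal P_\delta$. An estimate cannot be closer than $\delta\Delta/2$ to both values. Its error is therefore at least $\delta\Delta/2$ with probability at least $(1-\|\mathcal P_\delta-\mathcal P_0\|)/2$ under one of the two laws.

For (a), apply (7) and (8) with $\gamma=\beta=\beta(\alpha_*)$ to get

$$\|\mathcal P_\delta-\mathcal P_0\|\le Cn\delta^\beta. \tag{13}$$

This is at most $1/2$ for $\delta=2cn^{-1/\beta}$ with $c$ small.

For (b), note that $\Theta$ does not change the untimed record. By (7), the two laws of that record are within $C_\gamma n\delta^\gamma$. This tends to zero for $\delta=2n^{-1-\varepsilon}$ and $\gamma>1/(1+\varepsilon)$. ∎

Theorems 3.3 and 4.3(a) show that $h_n^*$ is the minimax rate. Since $\pi/\alpha_*>2$, part (b) shows that erasing the occurrence times costs a power of $n$.

## 5 Resolution of portfolio variance estimators

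Let $\hat D_h$ be obtained from (2) by replacing $\sigma_1^2,\sigma_2^2,\rho\sigma_1\sigma_2$ with the sums (6), and $\lambda$ with the estimator of Theorem 3.3. An estimator is *uniformly consistent* if its error tends to zero in probability, uniformly over the lags in (1).

**Theorem 5.1.** *Under Assumption 1, let $d=2$, $\rho\ne0$ and $w_1w_2\ne0$. Let $h=h_n>0$ be any sequence of sampling steps, and $h_n^*=Tn^{-\pi/\arccos|\rho|}$.*

*(a) $\hat D_h-D_h=O_P(n^{-1/2}+h_n^*/h_n)$.*

*(b) A uniformly consistent estimator of $D_h$ based on the time-bridge record exists if and only if $h_n/h_n^*\to\infty$.*

*(c) None based on the untimed record exists if $h_n\le Tn^{-2-\varepsilon}$ for some $\varepsilon>0$.*

***Proof.*** The sums (6) have errors $O_P(n^{-1/2})$, and $(1-|\lambda|/h)^+$ is Lipschitz in $\lambda$ with constant $1/h$. This proves (a) and the sufficiency in (b).

Take $G=\{2\}$. The values of $D_h$ under $\mathcal P_0$ and $\mathcal P_\delta$ differ by

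$$2T|w_1w_2\rho|\sigma_1\sigma_2\min\{1,\delta\Delta/h\}. \tag{14}$$

Suppose that $h_n\le Mh_n^*$ along a subsequence. Choose $\delta\Delta=ch_n^*$ with $c$ so small that (13) is at most $1/2$. Then (14) stays bounded away from zero along the subsequence. A uniformly consistent estimator would force $\|\mathcal P_\delta-\mathcal P_0\|\to1$, which is a contradiction.

For (c), take $\delta\Delta=Tn^{-2-\varepsilon}$. Then (14) is a positive constant, while the distance between the laws of the untimed record tends to zero by (7). ∎

## 6 Conclusion

In the single-asset estimators of Saichev and Sornette (2011), the occurrence times improve a constant. For lagged Wiener log-prices, they improve the resolution of the record to $Tn^{-\pi/\alpha_*}$, and no treatment of the same record achieves a better worst-case order. This gives a reason to store the two times along with the bridge high and low.

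The model has no microstructure noise, and its extremes are taken over continuous paths. Theorem 3.2 allows errors in the stored times, but it does not cover extremes computed from discrete or noisy transactions. We have not evaluated the constants. For the untimed record we have proved only that the exponent is at most 2, and its exact value is left open.

## Appendix A. Wiener process in a quadrant

Fix $0<\alpha<\pi/2$ and $\beta=\beta(\alpha)$. Let $W=(W_1,W_2)$ be a Wiener process with unit variances and correlation $\varrho\in(-1,\cos\alpha]$.

For an interval $I$, let $\omega(I)=\sup_{s,t\in I}|W(t)-W(s)|$. For a finite union of intervals, $\omega$ is the sum over its connected components. The closed $s$-neighbourhood of a set $F$ is denoted by $F^s$.

### A.1 Survival probabilities

The reflection principle gives

$$\Pr\{\sup\nolimits_{s\le t}W_1(s)\le x\}\le x/\sqrt t. \tag{A.1}$$

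The next lemma is the known analogue for the quadrant $\mathbb K=[0,\infty)^2$.

**Lemma A.1.** *Let $E_{x,t}$ be the event that $x+W(s)\in\mathbb K$ for all $0\le s\le t$.*

*(a) $\Pr(E_{x,t})\le C(|x|^2/t)^{(1+\beta)/2}$.*

*(b) If $\varrho=\cos\alpha$ and $t$ is fixed, then $\Pr\{E_{x,t},\ x+W(t)\in(6,7)^2\}\ge c|x|^{1+\beta}$ for all sufficiently small $x\in\mathbb K$ with $1/2\le x_1/x_2\le2$.*

***Proof.*** A linear map turns $W$ into a standard planar Wiener process and $\mathbb K$ into a wedge of angle $\pi/p$, where $p=\pi/\arccos(-\varrho)$. We have $p\ge1+\beta$, with equality for $\varrho=\cos\alpha$. In polar coordinates, the killed transition density from $(r,\theta)$ to $(r',\theta')$ is

$$\frac{2p}{\pi t}\,e^{-(r^2+r'^2)/2t}\sum_{m\ge1}I_{mp}\Big(\frac{rr'}t\Big)\sin(mp\theta)\sin(mp\theta');$$

see Bañuelos and Smits (1997). The modified Bessel functions satisfy $1\le I_\nu(z)\Gamma(\nu+1)(z/2)^{-\nu}\le e^z$.

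By scaling, take $t=1$. For $r\le1$, the sum is at most $Cr^pe^{Cr'}$. Integration gives (a), which is trivial for $r>1$. The terms with $m\ge2$ contribute at most $Cr^{2p}e^{Cr'}$. In (b), both angles stay away from the sides of the wedge and $r'$ stays in a compact subset of $(0,\infty)$. The first term is then at least $cr^p$, and it dominates for small $r$. ∎

### A.2 Maxima in two prescribed intervals

Let $I,J$ be closed intervals of length $\varepsilon$, and $F=I\cup J$. Let $A_s$ be the event that $W_1$ attains its maximum over $I^s$ in $I$, and $W_2$ attains its maximum over $J^s$ in $J$. These events decrease with $s$, and $A_s$ depends only on the increments within the components of $F^s$.

**Lemma A.2.** *There are absolute constants $c_0,C>0$ with the following property. If $\Lambda\ge1$, $b\ge\varepsilon$ and $\Pr(A_s)\le\Lambda\varepsilon^2/s^2$ for all $s\in[\varepsilon,b]$, then*

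$$\mathrm E\big[e^{c_0\omega(F^b)^2/b};\ A_b\big]\le C\Lambda\varepsilon^2/b^2.$$

***Proof.*** Put $s_i=2^{-i}b$, and let $m$ be the last index with $s_m\ge\varepsilon$. Let $\omega_i=\omega(F^{s_i}\setminus F^{s_{i+1}})$ for $i<m$, and $\omega_m=\omega(F^{s_m})$. Each of these sets consists of at most four intervals of length at most $6s_i$. Hence $\Pr\{\omega_i>z\}\le Ce^{-cz^2/s_i}$.

For $i<m$, the variable $\omega_i$ is independent of $A_{s_{i+1}}\supset A_b$. Also $\Lambda\varepsilon^2/s_{m+1}^2\ge1$. Thus, for every $i\le m$,

$$\Pr\{\omega_i>z,\ A_b\}\le Ce^{-cz^2/s_i}\,4^{i+1}\Lambda\varepsilon^2/b^2.$$

Now $\omega(F^b)\le\sum_i\omega_i$ and $\sum_i2^{-i/4}<7$. So $\omega(F^b)>y\sqrt b$ forces $\omega_i>2^{-i/4}y\sqrt b/7$ for some $i$. For $y\ge1$, we obtain

$$\Pr\{\omega(F^b)>y\sqrt b,\ A_b\}\le\frac{C\Lambda\varepsilon^2}{b^2}\sum_{i\ge0}4^ie^{-c2^{i/2}y^2}\le\frac{C\Lambda\varepsilon^2}{b^2}e^{-c'y^2}.$$

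Integrate this tail with $c_0=c'/2$. ∎

**Lemma A.3.** *Let the distance $u$ between $I$ and $J$ satisfy $3\varepsilon\le u\le2$. For $\varepsilon\le b\le1$,*

$$\mathrm E\big[e^{c_0\omega(F^b)^2/b};\ A_b\big]\le C\varepsilon^2u^{\beta-1}/b^2.$$

***Proof.*** By Lemma A.2, it suffices to show that $\Pr(A_s)\le C\varepsilon^2u^{\beta-1}/s^2$ for $\varepsilon\le s\le1$.

Condition on the increments in $I$ and apply (A.1) on both sides of $I$. The requirement on $W_1$ then has probability at most $\mathrm E[\omega(I)^2]/s\le C\varepsilon/s$, and likewise for $W_2$. For $s\le u/3$, the sets $I^s$ and $J^s$ are disjoint, so the two requirements are independent. Therefore

$$\Pr(A_s)\le C\varepsilon^2/s^2. \tag{A.2}$$

By monotonicity, (A.2) extends to $s\le6u$ with a larger constant. Since $u^{\beta-1}\ge1/2$, this settles the range $s\le6u$.

Let $s>6u$, and let $U$ be the convex hull of $F^{u/3}$. Its length is below $3u$, so $U^{s/2}\subset I^s\cap J^s$. On $A_s$, the process

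$$\big(\max\nolimits_IW_1-W_1,\ \max\nolimits_JW_2-W_2\big)$$

stays in $\mathbb K$ for a time $s/2$ on each side of $U$. It starts there within $2\omega(U)$ of the origin. Conditioning on the increments in $U$ and using Lemma A.1(a) twice gives

$$\Pr(A_s)\le C\,\mathrm E\big[(\omega(U)^2/s)^{1+\beta};\ A_{u/3}\big].$$

We have $\omega(U)\le\omega(F^{u/3})+\omega(U\setminus F^{u/3})$. The second term is independent of $A_{u/3}$. The first is controlled by (A.2) and Lemma A.2 with $b=u/3$. Hence

$$\Pr(A_s)\le C(u/s)^{1+\beta}\varepsilon^2/u^2\le C\varepsilon^2u^{\beta-1}/s^2,$$

where the last step uses $s\le1$ and $\beta<1$. ∎

### A.3 Critical intervals of the bridge

**Lemma A.4.** *In the setting of the proof of Theorem 4.2, inequality (12) holds.*

***Proof.*** For $r\ge1/40$ the sum is bounded, so let $r<1/40$. Extend $Y$ periodically. The law of its increments is invariant under time shifts. On any interval of length $s\le1/2$, the increments therefore have density at most

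$$\sup_x\varphi_{\ell-s}(x)/\varphi_\ell(0)\le2^{d/2}$$

with respect to Wiener measure. This applies to $I^{1/5}$ for every $I\in\mathcal I_r$.

Suppose that $I$ contains occurrence times of assets $j\in G$ and $l\notin G$. For a suitable choice of signs, both coordinates of $(\pm Y_j,\pm Y_l)$ attain their maxima over $I^{1/5}$ in $I$. Their correlation is at most $\cos\alpha$. Apply Lemma A.1(a) on both sides of $I$. The contribution of this case to the term of $I$ is at most the Wiener expectation

$$C\,\mathrm E\big[(1+\omega(I)^2/r)\,\omega(I)^{2+2\beta}\big]\le Cr^{1+\beta}.$$

There are $O(1/r)$ intervals, and finitely many choices of assets and signs.

Only $O(1)$ intervals contain an end of $[0,\ell]$. For these, the same argument with (A.1) bounds the contribution of a single occurrence time by $C\,\mathrm E[(1+\omega(I)^2/r)\omega(I)^2]\le Cr$. The total is at most $Cr^\beta$. ∎

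## Appendix B. Difference of two occurrence times

We prove Theorem 3.1, using Appendix A with $\alpha=\arccos|\rho|$ and $W=(B_1,B_2)$. By stationarity of increments, we may shift time so that the two assets use the windows $V_1=[0,1]$ and $V_2=[-\lambda,1-\lambda]$, where $|\lambda|\le1/2$.

Let $S_j$ be the increment of $W_j$ over $V_j$, and put $\widetilde W(t)=W(t)-tS$. Let $\tau_j$ maximize $\widetilde W_j$ over $V_j$. Then $t_1=\tau_1$ and $t_2=\tau_2+\lambda$. In this appendix, $\Sigma$ is the $2\times2$ correlation matrix.

### B.1 Removal of the chords

**Lemma B.1.** *There are $a_0,C_0>0$, depending only on $\rho$, with the following property. Let $U$ be a union of at most two intervals, of total length at most $a_0$. Then the law of the increments of $\widetilde W$ within the components of $U$ has density at most $C_0e^{C_0\omega(U)^2}$ with respect to the corresponding law for $W$.*

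***Proof.*** Cut $U$ at the ends of $V_1$ and $V_2$ into at most six pieces, of lengths $\ell_i>0$. On each piece, $W$ and $\widetilde W$ have the same planar bridge. These bridges are jointly independent of $S$ and the total increments over the pieces. It is thus enough to compare the laws of the vectors $x$ of total increments.

For $W$, the covariance of $x$ is $\Gamma=\operatorname{diag}(\ell_i\Sigma)$. For $\widetilde W$, the $i$-th increment is reduced by $\ell_iS$, and the covariance of the original increment with $S$ is $O(\ell_i)$. The $(i,i')$ block of the covariance therefore changes by $O(\ell_i\ell_{i'})$. The new covariance is $\Gamma+\Gamma E\Gamma$, with $E$ bounded in terms of $\rho$.

For small $a_0$, the matrix $E\Gamma$ has norm at most $1/2$. The two determinants are then comparable, and

$$(\Gamma+\Gamma E\Gamma)^{-1}=\Gamma^{-1}-(\mathrm{Id}+E\Gamma)^{-1}E=\Gamma^{-1}+O(1).$$

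The ratio of the Gaussian densities is at most $Ce^{C|x|^2}$, and $|x|^2\le6\,\omega(U)^2$. ∎

### B.2 Upper bound

Fix $a\le1/20$ with $6a\le a_0$ and $C_0\le c_0/a$, and let $\varepsilon\le a$. Take intervals $I,J$ of length $\varepsilon$ at distance $u\ge3\varepsilon$. If the event $\{\tau_1\in I,\ \tau_2\in J,\ N_{1/9}\}$ is nonempty, then $u\le2$, $I^a\subset V_1$ and $J^a\subset V_2$. The event then implies $A_a$ for $\widetilde W$. Lemmas B.1 and A.3 give

$$\Pr\{\tau_1\in I,\ \tau_2\in J,\ N_{1/9}\}\le C\varepsilon^2u^{\beta-1}. \tag{B.1}$$

Cover $[0,1]$ by $O(1/\varepsilon)$ intervals $I$. If $\tau_1\in I$ and $|\tau_2-\tau_1-v|\le\varepsilon$, then $\tau_2$ lies in one of three intervals $J$ of length $\varepsilon$. Their distance from $I$ is at least $|v|-2\varepsilon\ge3|v|/5\ge3\varepsilon$. Summing (B.1) proves (5).

### B.3 Lower bound

Let $\rho>0$ and $\varepsilon\le1/20$. The times $s$ for which both $s$ and $s+\lambda$ lie in $[1/7,6/7]$ form an interval of length at least $3/14$. It contains at least $1/(10\varepsilon)$ nonoverlapping intervals $I$ of length $\varepsilon$. To prove (4), it suffices to show for each of them that

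$$\Pr\{\tau_1,\tau_2\in I\}\ge c\,\varepsilon^{1+\beta}. \tag{B.2}$$

The interval $U=I^{1/10}$ lies in $V_1\cap V_2$ and has length $\ell\in[1/5,1/4]$. Condition on the increments of $W$ outside $U$. With probability at least $c$, the oscillation of $W$ is at most 1 on each of the two components of $[-1,2]\setminus U$. Assume that this is so.

Let $z$ be the increment of $W$ over $U$. Then $S=z+o$, where $o$ is fixed by the conditioning and $|o_j|\le2$. The increment of $\widetilde W$ over $U$ is

$$x=(1-\ell)z-\ell o=(1-\ell)S-o.$$

It is Gaussian, with bounded mean and covariance $(1-\ell)^2\ell\Sigma$, and it is independent of the bridge on $U$. On the set $\{|x_1|,|x_2|\le1\}$, the conditional law of the increments of $\widetilde W$ in $U$ is therefore at least $c$ times Wiener measure. On this set $|S_j|\le4$, so $\widetilde W_j$ oscillates by at most 5 on each component of $V_j\setminus U$.

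Let $\mathcal E$ be the event that each coordinate attains its maximum over $U$ in $I$, and that this maximum exceeds its values at both ends of $U$ by amounts in $(6,7)$. For $\widetilde W$, the event $\mathcal E$ implies $|x_j|<1$, and hence $\tau_1,\tau_2\in I$.

It remains to bound the Wiener probability of $\mathcal E$. Require that each $\max_IW_j$ exceed the values of $W_j$ at both ends of $I$ by amounts in $(\sqrt\varepsilon,2\sqrt\varepsilon)$. This is a nonempty open set of paths, and by scaling its positive probability does not depend on $\varepsilon$. Lemma A.1(b), with $t=1/10$, then supplies a factor $c\varepsilon^{(1+\beta)/2}$ on each side of $I$. This proves (B.2). ∎

## Appendix C. Displacement of the ends of the time-steps

We prove Theorem 4.1. Fix $q>1$ with $\gamma=1-1/q$. Constants may depend on $q$, and we may assume that $\delta$ is small in terms of $q$ and $\Sigma$. The device of leaving out a short window and using its Gaussian increment is in the spirit of Fournier and Printems (2010).

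### C.1 Reduction to a single knot

Use the clock of $B$, and call the ends of an asset's time-steps its *knots*. Assets outside $G$ have their knots at the integers. Give the assets in $G$ common knots $c_i\in\{i,i-\delta\}$, $i=0,\dots,n$. For any such choice, form the record $\mathcal R$ of returns, bridge extremes and occurrence times between consecutive knots.

If all $c_i=i$, then $\mathcal R$ has law $\mathcal P_0$. If all $c_i=i-\delta$, then $\Theta\mathcal R$ has law $\mathcal P_\delta$. It therefore suffices to show that moving one knot changes the law of $\mathcal R$ by at most $C\delta^{1-1/q}$.

After adding a time-step at each end of the record, we may assume that this knot has two neighbours. Shift time so that its two positions are $\kappa=0$ and $\kappa=-\delta$. Its neighbours are $c_-\in\{-1,-1-\delta\}$ and $c_+\in\{1,1-\delta\}$. We write $\Pr_\kappa$ and $\mathrm E_\kappa$ for the two cases.

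### C.2 The bridges away from the knot

Let $\xi_r$ consist of all returns and of all bridges restricted to $|t|\ge r$.

**Lemma C.1.** *There is $K$ such that, for $K\delta\le r\le1/4$ and every function $f$ of $\xi_r$ with $|f|\le1$,*

$$|\mathrm E_0f-\mathrm E_{-\delta}f|\le C\,\frac\delta r\,\big(\Pr\nolimits_0\{f\ne0\}+\Pr\nolimits_{-\delta}\{f\ne0\}\big)^{1-1/q}. \tag{C.1}$$

***Proof.*** Let $\zeta$ denote the increments of $B$ on the two sides of $(-r,r)$. Let $v_\kappa\in\mathbb R^{2d}$ list, for each asset, the increments from $-r$ to its knot and from its knot to $r$. Then $v_\kappa$ is independent of $\zeta$, and $\xi_r=F_\kappa(\zeta,v_\kappa)$. The linear map $F_\kappa$ computes the returns and subtracts the chords, drawn with the knot of $G$ at time $\kappa$.

Let $P$, $P'$ and $P''$ be the laws of

$$F_0(\zeta,v_0),\qquad F_{-\delta}(\zeta,v_0),\qquad F_{-\delta}(\zeta,v_{-\delta}).$$

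By Hölder's inequality, (C.1) follows from the two bounds

$$\Big\|\frac{dP'}{dP''}-1\Big\|_{L^q(P'')}\le C\frac\delta r,\qquad \Big\|\frac{dP'}{dP}-1\Big\|_{L^q(P)}\le C\frac\delta r. \tag{C.2}$$

Such norms do not increase when the same map is applied to both laws.

The covariance of $v_0/\sqrt r$ is $\Sigma\oplus\Sigma$, and that of $v_{-\delta}/\sqrt r$ differs from it by $O(\delta/r)$. The ratio of their densities at $v$ differs from 1 by at most $C(\delta/r)(1+|v|^2)e^{C(\delta/r)|v|^2}$. For large $K$, this gives the first bound in (C.2).

For the second, let $S$ list the increments $S_j^-=B_j(0)-B_j(c_-)$ and $S_j^+=B_j(c_+)-B_j(0)$, $j\in G$. For $j\in G$, the difference between the two systems of chords is

$$u_j(t)=\begin{cases}S_j^-(t-c_-)\Big(\dfrac1{|c_-|-\delta}-\dfrac1{|c_-|}\Big),&c_-\le t\le-r,\\[3mm] S_j^+(c_+-t)\Big(\dfrac1{c_+}-\dfrac1{c_++\delta}\Big),&r\le t\le c_+.\end{cases}$$

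Put $u_j=0$ at $t=0$ and outside $[c_-,c_+]$, and interpolate linearly on $[-r,0]$ and $[0,r]$. For $j\notin G$, put $u_j\equiv0$.

Each $u_j$ vanishes at all knots of asset $j$ for $\kappa=0$. Hence $F_{-\delta}(\zeta,v_0)$ equals $F_0(\zeta,v_0)$ evaluated on the path $B-u$. The Cameron–Martin norm of $u$ satisfies

$$\|u\|^2=\int\dot u^{\top}\Sigma^{-1}\dot u\,dt\le C\delta^2|S|^2/r.$$

Given $S$, the shift $u$ is deterministic and leaves $S$ unchanged. The Cameron–Martin formula thus applies to the conditional law of $B$. It shows that the law of $B-u$ has density $\exp(-\|u\|N-\|u\|^2/2)$ with respect to that of $B$, where $N$ is standard normal given $S$. The $q$-th absolute moment of this density minus 1 is at most

$$C\,\mathrm E\big[\|u\|^qe^{C\|u\|^2}\big]\le C(\delta/\sqrt r)^q,$$

because $S$ is Gaussian with bounded covariance and $\delta^2/r$ is small. This implies the second bound in (C.2). ∎

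### C.3 Summation over scales

Let $\mathcal R_r$ be the record obtained by searching for extremes only in $|t|\ge r$. Both $\mathcal R_r$ and $\mathcal R_{2r}$ are functions of $\xi_r$, and these functions do not depend on $\kappa$.

If no occurrence time of $\mathcal R$ lies in $(-2r,2r)$, then $\mathcal R=\mathcal R_r=\mathcal R_{2r}$. The time of the high or low of a bridge is uniformly distributed (see Appendix B of Saichev and Sornette (2011)). These equalities therefore fail with probability at most $Cr$, for either $\kappa$.

Put $r_i=2^iK\delta$ for $i=0,\dots,m$, with $1/8<r_m\le1/4$. For any measurable set $A$,

$$\mathbf 1_A(\mathcal R)=\big[\mathbf 1_A(\mathcal R)-\mathbf 1_A(\mathcal R_{r_0})\big]+\sum_{i<m}\big[\mathbf 1_A(\mathcal R_{r_i})-\mathbf 1_A(\mathcal R_{r_{i+1}})\big]+\mathbf 1_A(\mathcal R_{r_m}).$$

The first bracket has expectation $O(\delta)$ under both laws. Applying (C.1) to the other terms gives

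$$|\Pr\nolimits_0\{\mathcal R\in A\}-\Pr\nolimits_{-\delta}\{\mathcal R\in A\}|\le C\delta+C\sum_{i<m}\frac\delta{r_i}\,r_i^{1-1/q}\le C\delta^{1-1/q}.$$

Summing over the $n+1$ knots proves (7). ∎
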